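# A NORMALIZED LMS ALGORITHM THAT IS EXACTLY UNBIASED FOR IID DATA WITH DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the optimum estimation error is uncorrelated with the regressor but depends on it, NLMS can be biased for every step-size. We construct a time-invariant, scale-invariant filter that stores the weight vector and one scalar, costs $O(M)$ operations per sample, and uses no statistics of the data. For all iid data with finite second moments and nonsingular regressor covariance, and all $0<\mu<2$, every steady state of this filter is *exactly* unbiased and has MSE at most $2/(2-\mu)$ times the Wiener error. A steady state exists whenever the product of noise and regressor is not identically zero.

For a class of correlated data that includes bounded uniform-mixing sequences, the long-run MSE is at most $4/(2-\mu)^2$ times the Wiener error, and the bias vanishes as $\mu\to0$. We also classify the continuous, exponentially stable recursions on $M\ge2$ weights alone that do not update when the error is zero. Those that are unbiased for all finitely supported iid data are LMS in other coordinates, and none is stable at all input levels.

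## 1. INTRODUCTION

For iid data, LMS is unbiased, but its step-size must be matched to the input. NLMS needs no such matching, but Nascimento [8] showed that it is biased when the noise depends on the regressor. We ask whether a filter can have both advantages and still keep adapting. We show that one additional scalar suffices. This section explains what such a filter must overcome and reviews related work.

### 1.1. Linear estimation and the cost of normalization

Let $\{\boldsymbol x_k\in\mathbb R^M,\ y(k)\in\mathbb R\}$ be stationary, with $R=\mathrm E\,\boldsymbol x_k\boldsymbol x_k^T>0$. The Wiener filter, the noise and the Wiener error are

$$\boldsymbol w_*=R^{-1}\mathrm E\,y(k)\boldsymbol x_k,\qquad v(k)=y(k)-\boldsymbol w_*^T\boldsymbol x_k,\qquad \sigma_v^2=\mathrm E\,v^2(k).$$

Thus $\mathrm E\,v(k)\boldsymbol x_k=\boldsymbol 0$. We call the data *iid* when the pairs $(\boldsymbol x_k,y(k))$ are iid. Within a pair, $v(k)$ may depend on $\boldsymbol x_k$ in any way. Zero means are not required.

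For an estimate $\boldsymbol w_k$, put $\tilde{\boldsymbol w}_k=\boldsymbol w_*-\boldsymbol w_k$ and $e(k)=y(k)-\boldsymbol w_k^T\boldsymbol x_k$. NLMS is the recursion

$$\boldsymbol w_{k+1}=\boldsymbol w_k+\frac{\mu}{a+\|\boldsymbol x_k\|^2}\,e(k)\boldsymbol x_k .$$

For iid data its steady-state mean solves a least-squares problem in which each sample has weight $1/(a+\|\boldsymbol x_k\|^2)$.

The resulting loss is unbounded. Take $M=1$ and

$$(x_k,y(k))=\begin{cases}\pm(1,1)&\text{with probability }1-\epsilon,\\ \pm(t,0)&\text{with probability }\epsilon.\end{cases}\tag{1}$$

Here $\sigma_v^2\le1$. For $\epsilon=1/2$ we have $w_*=1/(1+t^2)$, while the NLMS mean is at least $1/(a+2)$. The MSE of NLMS is therefore at least $t^2/(2(a+2)^2)$, whatever the step-size. LMS with a fixed step-size diverges when $t$ is large.

The example imposes two conditions on any remedy.

* *It needs more state than the weights.* An update of $w$ alone that is unchanged by a common scaling of $x$ and $y$ does not depend on $t$, although $w_*$ does.
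* *It cannot forget at a fixed rate.* Take $\epsilon=1/\ell$ with $\ell\ge2$. If $\ell$ consecutive samples $\pm(1,1)$ always bring the weight above $1/2$, then the MSE is at least $\epsilon(1-\epsilon)^\ell t^2/4\ge t^2/(16\ell)$. An MSE within a fixed factor of $\sigma_v^2$ thus requires a memory of order $t^2$. This excludes exponentially weighted RLS, for which $\ell=O(\log t)$.

### 1.2. Comparison with earlier results

The mean-square theory of constant-step LMS [2, 6] assumes fourth moments and a step-size chosen from them. Under dependent noise, the appropriate step-size also involves the noise [6]. The factor $4/(2-\mu)^2$ is known for LMS when a bound on $\|\boldsymbol x_k\|$ is supplied [3]. With correlated data, LMS itself has a bias that vanishes with the step-size [15].

Sampling in proportion to $\|\boldsymbol x\|^2$, as in [16], removes the normalization bias, but requires control over the sampling. The same bias occurs for stochastic Polyak steps [13] and in streaming reinforcement learning [14]. The remedy of [13] lets the step-size decrease to zero, as do scale-free online methods [12] on noisy data, so these algorithms eventually stop adapting. We know of no earlier time-invariant filter that is unbiased and has bounded misadjustment for all finite-variance iid data.

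Several of our ingredients are known:

* Scaling a sum of gradients is dual averaging [10], used for least squares in [5].
* The telescoping of that sum is the basis of gradient equilibrium [1].
* Keeping a scalar account beside the gradient sum comes from coin betting [11].
* Our energy inequality is modeled on the energy relation of [17].

What is new is the rule for the normalizer, the proof of its stability with only second moments, and the classification in Section 3. The last is a finite-step analogue of Osband's principle for estimating equations [4].

## 2. AN UNBIASED NORMALIZED FILTER

### 2.1. The algorithm and its pathwise properties

Fix $0<\mu<2$, a constant $\rho>0$, and a deterministic initial state $\boldsymbol w_0$, $m_0>0$. The *unbiased NLMS* (UNLMS) algorithm computes

$$\boldsymbol g_k=m_k\boldsymbol w_k+e(k)\boldsymbol x_k,\qquad h_k=m_k(\|\boldsymbol w_k\|^2-\rho^2)+2e(k)\boldsymbol w_k^T\boldsymbol x_k+\mu e^2(k),$$

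$$\hat m_k=\frac{\sqrt{h_k^2+4\rho^2\|\boldsymbol g_k\|^2}-h_k}{2\rho^2},$$

and then

$$m_{k+1}=\max\left\{\hat m_k,\ \frac{|e(k)|\,\|\boldsymbol x_k\|}{\rho},\ m_k-\frac{|e(k)|\,\|\boldsymbol x_k\|}{\sqrt{\rho^2+\|\boldsymbol w_k\|^2}}\right\},\qquad \boldsymbol w_{k+1}=\frac{\boldsymbol g_k}{m_{k+1}}.\tag{2}$$

NLMS normalizes each term $e(k)\boldsymbol x_k$ before adding it. UNLMS normalizes the sum, so that

$$\sum_{k<n}e(k)\boldsymbol x_k=m_n\boldsymbol w_n-m_0\boldsymbol w_0.\tag{3}$$

The value $\hat m_k$ enforces an energy balance. The other two entries in (2) limit the change in the weights.

Multiplying the data by a nonzero constant, and $m_0$ by its square, leaves every $\boldsymbol w_k$ unchanged. The constant $\rho$ is only a unit for the weights, *not* a bound on $\boldsymbol w_*$. Dividing $y$ and $\boldsymbol w$ by $\rho$, we take $\rho=1$ from now on.

When a single step is considered, we drop $k$ and write $+$ for $k+1$. Define

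$$W=1+\|\boldsymbol w\|^2,\qquad z=\|\boldsymbol x\|^2+y^2,\qquad d=|e|\,\|\boldsymbol x\|,\qquad \delta=m_+-m.$$

Then $e^2\le Wz$ and $d\le z\sqrt W$. Since $\hat m$ is the larger root of $s^2+hs-\|\boldsymbol g\|^2$, for every $u>-m$ we have

$$m+u\ge\hat m\iff\frac{\|\boldsymbol g\|^2}{m+u}-(m+u)\le h\iff\frac{\|e\boldsymbol x-u\boldsymbol w\|^2}{m+u}\le uW+\mu e^2.\tag{4}$$

The second equivalence follows by expanding $\boldsymbol g=(m+u)\boldsymbol w+(e\boldsymbol x-u\boldsymbol w)$.

**Lemma 1 (One step).** *For arbitrary data:*

1. *$m_+\ge\max\{m/2,d\}$ and $\delta\ge-\min\{z,\mu e^2/W\}$. Also $\boldsymbol w_+=\theta\boldsymbol w+\boldsymbol r$ with $0\le\theta\le1$ and $\|\boldsymbol r\|\le2$.*
2. *$\delta\le\min\{d^2/m,\ 3Wz\}$.*
3. *If $m_+\ge2m$ and $m_+\ge z/(2-\mu)$, then $W_+\le W/2+3$.*
4. *If $m\ge z(1+\sqrt W+8/\mu)$, then $\delta\le-\min\{\mu e^2/(2W),\ d/\sqrt W\}$.*

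*Moreover, with $\kappa=1+\|\boldsymbol w_*\|^2$,*

$$\sum_{k<n}\big[(2-\mu)e^2(k)-2e(k)v(k)\big]+m_n\|\tilde{\boldsymbol w}_n\|^2\le m_0\|\tilde{\boldsymbol w}_0\|^2+\kappa(m_n-m_0).\tag{5}$$

**Proof:** (1) By (2), $m_+\ge\max\{d,m-d\}\ge m/2$ and $\delta\ge-d/\sqrt W\ge-z$. Taking $u=\delta$ in (4) gives $\delta\ge-\mu e^2/W$. If $\delta\ge0$, take $\theta=m/m_+$ and $\boldsymbol r=e\boldsymbol x/m_+$. Otherwise take $\theta=1$ and $\boldsymbol r=(e\boldsymbol x-\delta\boldsymbol w)/m_+$, and use $|\delta|\,\|\boldsymbol w\|\le d$.

(2) The function $\|\boldsymbol g\|^2/s-s-h$ has slope at most $-1$, and equals $d^2/m-\mu e^2$ at $s=m$. Hence $\hat m-m\le d^2/m$. Next, $\hat m$ is 1-Lipschitz in $\boldsymbol g$, is 1-Lipschitz and nonincreasing in $h$, and equals $m$ at $(m\boldsymbol w,\,m(\|\boldsymbol w\|^2-1))$. Hence $\hat m-m\le d+2|e\,\boldsymbol w^T\boldsymbol x|\le3Wz$. The other two entries in (2) obey both bounds.

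(3) By (4),

$$m_+(\|\boldsymbol w_+\|^2-1)\le h=m(\|\boldsymbol w\|^2-1)+2ey-(2-\mu)e^2\le m\|\boldsymbol w\|^2+\frac{y^2}{2-\mu}.$$

Divide by $m_+$.

(4) Take $u=-\mu e^2/(2W)\ge-z$. Then $\|e\boldsymbol x-u\boldsymbol w\|^2\le4e^2z$ and $m+u\ge8z/\mu$, so (4) gives $\hat m\le m+u$. Also $d\le m-z\le m+u$.

For (5), let

$$\Psi=m(\|\tilde{\boldsymbol w}\|^2-\kappa)=m(\|\boldsymbol w\|^2-1)-2m\boldsymbol w^T\boldsymbol w_*.$$

Then $\Psi_+\le h-2\boldsymbol g^T\boldsymbol w_*=\Psi+2ev-(2-\mu)e^2$. Sum over $k$. ♢

In particular, for any data,

$$\sqrt{W_+}\le\sqrt W+2,\qquad W_+-W\le8\sqrt W,\qquad W_+\le9W.\tag{6}$$

**Lemma 2 (Jumps of the normalizer).** *Let $A\ge1$ and $K\ge\max\{72A,\ A/(2-\mu)\}$. Call step $k$ a jump if $z_k\le A$, $m_k<K/2$ and $m_{k+1}>K$. Then*

$$\sum_{\text{jumps }k<n}\delta_k\le12AW_0+815\,A^{3/2}K^{-1/2}\sum_{k<n}W_k\mathbf 1\{W_k>K/(72A)\}.$$

**Proof:** Put $L=K/(6A)\ge12$ and $Y=(W-3L/4)^+$. At a jump, $K/2<\delta\le3AW$, so $W>L$. Lemma 1(3) then gives $W_+\le3W/4$, and $Y$ drops by at least $W/4\ge\delta/(12A)$.

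By (6), $Y$ can rise only when $W>L/12$, and then by at most $8\sqrt W\le8W\sqrt{12/L}$. Since $Y\ge0$, its total drop is at most $W_0$ plus its total rise. ♢

### 2.2. Analysis of UNLMS – Overview

Let $\{\mathcal F_k\}$ be a filtration for which the samples before time $k$ are $\mathcal F_k$-measurable. We assume the following.

* **A1.** The data are stationary and ergodic, with finite second moments and $R>0$.
* **A2.** $z_k\le\sum_{j\ge0}\alpha_j\zeta_{k-j}$, where $\alpha_j\ge0$, $\sum\alpha_j=1$ and $\sum j^2\alpha_j<\infty$. The $\zeta_k\ge0$ are identically distributed and integrable, and $\zeta_k$ is independent of $\mathcal F_k$.
* **A3.** There are $N\ge1$ and $c>0$ such that $\mathrm P(|\boldsymbol b^T\boldsymbol x_{k+N}|\ge c\mid\mathcal F_k)\ge c$ for every $k$ and every $\mathcal F_k$-measurable unit vector $\boldsymbol b$.

When $R>0$, these hold in each of three cases:

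* (i) iid data with finite second moments;
* (ii) bounded, stationary, uniform-mixing data, with any mixing rate;
* (iii) $\boldsymbol x_k=\sum_{j\ge0}H_j\boldsymbol\xi_{k-j}$, with $\boldsymbol\xi_k$ iid, of zero mean and finite variance, and $y(k)$ a fixed function of $\boldsymbol\xi_k,\boldsymbol\xi_{k-1},\dots$ satisfying $|y(k)|\le C+\sum_j\beta_j\|\boldsymbol\xi_{k-j}\|$. Here $\beta_j\ge0$ and $\sum j^2(\|H_j\|+\beta_j)<\infty$.

Case (iii) includes the filtered Gaussian input with saturation simulated in [8].

To check A2, take $\zeta_k=z_k$ in (i) and a constant in (ii). In (iii), use Jensen's inequality with $\zeta_k$ proportional to $(1+\|\boldsymbol\xi_k\|)^2$.

To check A3, note that compactness gives $c>0$ with $\mathrm P(|\boldsymbol b^T\boldsymbol x_0|\ge2c)\ge2c$ for all unit $\boldsymbol b$. Otherwise a limiting $\boldsymbol b$ would satisfy $\boldsymbol b^TR\boldsymbol b=0$. This settles (i), and also (ii) once the mixing coefficient at lag $N$ is below $c$. In (iii), the part $\boldsymbol x'=\sum_{j\le N}H_j\boldsymbol\xi_{k+N-j}$ of $\boldsymbol x_{k+N}$ is independent of $\mathcal F_k$, and has nonsingular covariance for large $N$. The same compactness argument applies to $\boldsymbol b^T\boldsymbol x'-s$, uniformly in the shift $s\in\mathbb R$.

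We write $\overline{\mathrm E}\,a_k=\limsup_{n}\frac1n\sum_{k<n}\mathrm E\,a_k$. For iid data, $(\boldsymbol w_k,m_k)$ is a Markov chain on $\mathbb R^M\times(0,\infty)$. A *steady state* is an invariant distribution of this chain.

**Theorem 1 (iid data).** *Let the data be iid, with finite second moments and $R>0$. For every $0<\mu<2$ and every initial state,*

$$\mathrm E\Big\|\frac1n\sum_{k<n}\boldsymbol w_k-\boldsymbol w_*\Big\|\to0,\qquad\overline{\mathrm E}\,e^2(k)\le\frac{2\sigma_v^2}{2-\mu}.$$

*In every steady state,*

**Average value:** $\ \mathrm E\,\boldsymbol w_k=\boldsymbol w_*$,

**MSE:** $\ \mathrm E\,e^2(k)\le2\sigma_v^2/(2-\mu)$.

*If $\mathrm P(v(0)\boldsymbol x_0\ne\boldsymbol 0)>0$, a steady state exists.*

**Theorem 2 (Correlated data).** *Under A1–A3, for every initial state:*

*(a) For every $0<\mu<2$,*

$$\mathrm E\Big\|\frac1n\sum_{k<n}e(k)\boldsymbol x_k\Big\|\to0,\qquad\overline{\mathrm E}\,e^2(k)\le\frac{4\sigma_v^2}{(2-\mu)^2}.$$

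*(b) If $\mathrm P(v(0)\boldsymbol x_0\ne\boldsymbol 0)>0$, then $\overline{\mathrm E}\,\mathbf 1\{m_k>K\}\to0$ as $K\to\infty$, for every $0<\mu<2$.*

*(c) As $\mu\to0$, $\overline{\mathrm E}\,\|\tilde{\boldsymbol w}_k\|\to0$ and $\overline{\mathrm E}\,(\boldsymbol x_k^T\tilde{\boldsymbol w}_k)^2\to0$.*

Part (b) says that the gain $1/m_k$ does not die out. Part (c) is the property that NLMS lacks. The next result identifies the gain.

**Theorem 3 (The normalizer).** *Let the data be iid and bounded, with $R>0$, $\sigma_v^2>0$ and $\mathrm P(\boldsymbol x_0=\boldsymbol 0)=0$. Put*

$$q_*=\frac{\mathrm E\,\|\boldsymbol x_0\|^2v^2(0)}{\mathrm E\,v^2(0)}.$$

*For every $\eta>0$, $\ \overline{\mathrm E}\,\mathbf 1\{|\mu m_k-q_*|>\eta\}\to0$ as $\mu\to0$.*

To first order, LMS with step-size $\gamma$ has excess MSE $\gamma\,\mathrm E\|\boldsymbol x\|^2v^2/2$. Thus UNLMS finds by itself the largest LMS step-size compatible with misadjustment $\mu/2$.

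The proofs require four tasks:

1. Show that $\mathrm E\,m_n=o(n)$, so that (3) and (5) can be used.
2. Show that a large normalizer is pushed back down.
3. Show that the weights move slowly when $\mu$ is small.
4. Compute the drift of $m_k$ near $\boldsymbol w_*$.

The first is the main difficulty. The growth of $m_k$ is controlled by the weights, the weights by the errors, and the errors by $m_k$.

### 2.3. Stability

Put

$$S_n=\sum_{k<n}\mathrm E\,W_k,\qquad U_n(K)=\sum_{k<n}\big[(m_{k+1}-K)^+-(m_k-K)^+\big]^+.$$

These have finite expectations by (6) and Lemma 1(2). Also $m_n\le m_0+K+U_n(K)$.

**Lemma 3.** *Under A1–A3 there are a constant $C_0$ and functions $\tau,\varepsilon$ vanishing at infinity, all depending only on the data, such that for $A\ge1$ and all sufficiently large $K$,*

$$\sum_{k<n}\mathrm E\,W_kz_k\mathbf 1\{z_k>A\}\le\tau(A)S_n+o(n),\tag{7}$$

$$\mathrm E\,U_n(K)\le\varepsilon(K)S_n+o(n),\tag{8}$$

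$$S_n\le C_0\Big(n+\sum_{k<n}\mathrm E\,e^2(k)\Big)+o(n).\tag{9}$$

**Proof:** By A2 and convexity,

$$z_k\mathbf 1\{z_k>A\}\le2\sum_j\alpha_j(\zeta_{k-j}-A/2)^+.$$

Set $W_i=W_0$ for $i<0$. By (6), $W_k\le(1+2j)^2W_{k-j}$, and $W_{k-j}$ is independent of $\zeta_{k-j}$. Also $\sum_{k<n}\mathrm E\,W_{k-j}\le S_n+W_0\min\{j,n\}$. Dominated convergence in $j$ gives (7), with

$$\tau(A)=2\,\mathrm E(\zeta_0-A/2)^+\sum_j\alpha_j(1+2j)^2.$$

A term of $U_n(K)$ is at most $\max\{\delta_k,0\}$, and vanishes unless $m_{k+1}>K$. By Lemma 1(2), it is at most $3W_kz_k$ if $z_k>A$, and at most $2A^2W_k/K$ if $z_k\le A$ and $m_k\ge K/2$. All remaining nonzero terms come from jumps. Taking $A=K^{1/4}$ in (7) and Lemma 2 gives (8), with

$$\varepsilon(K)=3\tau(K^{1/4})+2K^{-1/2}+815K^{-1/8}.$$

For (9), let $\boldsymbol b=\boldsymbol w_k/\|\boldsymbol w_k\|$, or a fixed unit vector if $\boldsymbol w_k=\boldsymbol 0$. Let $\Gamma_k=\{|\boldsymbol b^T\boldsymbol x_{k+N}|\ge c\}$. Iterating Lemma 1(1) gives $\boldsymbol w_{k+N}=\theta\boldsymbol w_k+\boldsymbol r$, with $0\le\theta\le1$ and $\|\boldsymbol r\|\le2N$. On $\Gamma_k\cap\{z_{k+N}\le A\}$,

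$$c\,\theta\|\boldsymbol w_k\|\le|e(k+N)|+(2N+1)\sqrt A,$$

so $W_{k+N}\le C_A(1+e^2(k+N))$ there, for a constant $C_A$. Consequently

$$W_k\mathbf 1_{\Gamma_k}\le C_A(1+e^2(k+N))+W_{k+N}z_{k+N}\mathbf 1\{z_{k+N}>A\}+(W_k-W_{k+N})^+.$$

By (6), the total decrease of $W$ before time $n$ is at most $W_0+8\sum_{k<n}\sqrt{W_k}$. Take expectations, sum over $k<n-N$, and use A3 and (7):

$$cS_{n-N}\le C_A\Big(n+\sum_{k<n}\mathrm E\,e^2(k)\Big)+\tau(A)S_n+8N\sqrt{nS_n}+o(n).$$

For $n\ge2N$, (6) gives $S_n\le(1+(1+2N)^2)S_{n-N}$. Choosing $A$ large and absorbing the two terms in $S_n$ proves (9). ♢

**Proof of Theorem 2(a):** Insert $2ev\le\frac{2-\mu}2e^2+\frac2{2-\mu}v^2$ in (5). By (8),

$$\frac{2-\mu}2\sum_{k<n}\mathrm E\,e^2(k)+\mathrm E\,m_n\|\tilde{\boldsymbol w}_n\|^2\le O(n)+\kappa\,\varepsilon(K)S_n.$$

Combining this with (9), for one sufficiently large $K$, gives $S_n=O(n)$. Now (8) holds for *every* large $K$, and $\varepsilon(K)\to0$. Therefore

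$$\mathrm E\,m_n=o(n),\qquad\mathrm E\,m_n\|\tilde{\boldsymbol w}_n\|^2=O(n).$$

By Cauchy–Schwarz, $\mathrm E\|m_n\boldsymbol w_n\|=o(n)$, and (3) gives the first claim. From (5),

$$(2-\mu)\sum_{k<n}\mathrm E\,e^2(k)\le2\sum_{k<n}\mathrm E\,e(k)v(k)+o(n).\tag{10}$$

Cauchy–Schwarz gives the second claim. ♢

By (9), we also have

$$\overline{\mathrm E}\,W_k\le\bar S\triangleq C_0\Big(1+\frac{4\sigma_v^2}{(2-\mu)^2}\Big).$$

This bound is independent of the initial state, and is uniform over $\mu\le1$.

**Proof of Theorem 2(b):** Fix $\eta>0$ and let $\mathcal B=\{\boldsymbol w:W\le\bar S/\eta\}$, so that $\overline{\mathrm E}\,\mathbf 1\{\boldsymbol w_k\notin\mathcal B\}\le\eta$.

The continuous function $\mathrm E\,\|\boldsymbol x\|\,|y-\boldsymbol x^T\boldsymbol w|$ never vanishes, since a zero would imply $\boldsymbol w=\boldsymbol w_*$ and $v\boldsymbol x=\boldsymbol 0$ almost surely. Its integrand is $z$-Lipschitz in $\boldsymbol w$, so the ergodic theorem holds uniformly on $\mathcal B$. Hence there are $c_1>0$, $L$ and $A$ such that, with probability at least $1-\eta$,

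$$\max_{k\le j<k+L}z_j\le A,\qquad\inf_{\boldsymbol w\in\mathcal B}\frac1L\sum_{j=k}^{k+L-1}\|\boldsymbol x_j\|\,|y(j)-\boldsymbol x_j^T\boldsymbol w|\ge c_1.$$

Call $k$ *good* if this event occurs, $\boldsymbol w_k\in\mathcal B$ and $m_k>2K$. Throughout the block of a good $k$, Lemma 1 bounds $W_j$ and $|\delta_j|$ independently of $K$. For large $K$, the normalizer therefore stays above $K$, and

$$\boldsymbol w_{j+1}-\boldsymbol w_j=\frac{e(j)\boldsymbol x_j-\delta_j\boldsymbol w_j}{m_{j+1}}=O(1/K).$$

Some $j$ in the block then has $d_j\ge c_1/2$, and hence $e^2(j)\ge c_1^2/(4A)$. Lemma 1(4) gives $\delta_j\le-c_2$, with $c_2>0$ independent of $K$.

Each $j$ lies in at most $L$ blocks, and the total decrease of $(m-K)^+$ before time $n+L$ is at most $m_0+U_{n+L}(K)$. Thus

$$\overline{\mathrm E}\,\mathbf 1\{m_k>2K\}\le2\eta+L\,\varepsilon(K)\bar S/c_2.$$

Let $K\to\infty$ and then $\eta\to0$. ♢

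**Proof of Theorem 1:** Now $\boldsymbol w_k$ is independent of the sample at time $k$. Hence

$$\mathrm E\,e(k)v(k)=\sigma_v^2,\qquad\mathrm E\,e^2(k)=\sigma_v^2+\mathrm E\,\tilde{\boldsymbol w}_k^TR\tilde{\boldsymbol w}_k,$$

and (10) gives the MSE bound. Next,

$$R\sum_{k<n}\tilde{\boldsymbol w}_k=\sum_{k<n}e(k)\boldsymbol x_k-\sum_{k<n}v(k)\boldsymbol x_k-\sum_{k<n}(\boldsymbol x_k\boldsymbol x_k^T-R)\tilde{\boldsymbol w}_k.$$

The first two sums on the right are $o(n)$ in $L^1$. In the third, split $\boldsymbol x_k\boldsymbol x_k^T$ according to whether $z_k\le A$, and center each part. The bounded part gives a martingale of $L^2$ norm $O(A\sqrt n)$. The other has $L^1$ norm $O(n\,\mathrm E[z;z>A])$. Letting $A\to\infty$ proves the convergence of the averaged weights.

Let $\pi$ be a steady state. Apply the long-run bound, from each initial state, to $\min\{L,\tilde{\boldsymbol w}^TR\tilde{\boldsymbol w}\}$. Integrate against $\pi$ using Fatou's lemma for bounded functions, and let $L\to\infty$. This gives

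$$\mathrm E_\pi\,\tilde{\boldsymbol w}^TR\tilde{\boldsymbol w}\le\frac{\mu\sigma_v^2}{2-\mu}.$$

Under $\pi$, the averaged weights are therefore bounded in $L^2$, and they converge in probability to $\boldsymbol w_*$. Their mean is constant in $n$, so it equals $\boldsymbol w_*$.

For existence, we use the fact that a Feller chain with tight time-averaged laws has an invariant distribution [7, Ch. 12]. The update is continuous for $m>0$, so the chain is Feller. In view of $\bar S$ and Theorem 2(b), it remains to keep $m_k$ away from zero.

There is $c_3>0$ with $\mathrm P(\|\boldsymbol x\|\,|y-\boldsymbol x^T\boldsymbol w|\ge c_3)\ge c_3$ for all $\boldsymbol w$. Otherwise a limit $(s,\boldsymbol b)$ of the unit vectors $(1,\boldsymbol w)/\sqrt W$ would satisfy $(sy-\boldsymbol x^T\boldsymbol b)\boldsymbol x=\boldsymbol 0$ almost surely. This forces $\boldsymbol b=s\boldsymbol w_*$, $s\neq0$ and $v\boldsymbol x=\boldsymbol 0$, which is excluded. Since $m_+\ge\max\{m/2,d\}$, we obtain $\mathrm P(m_k<c_32^{-j})\le(1-c_3)^j$ for $k\ge j$. ♢

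### 2.4. Small step-sizes

**Proof of Theorem 2(c):** Let $\mu\le1$ and $\Delta\boldsymbol w=\boldsymbol w_+-\boldsymbol w$. Taking $u=\delta$ in (4) gives

$$m_+\|\Delta\boldsymbol w\|^2\le\delta W+\mu e^2.$$

Lemma 1(1) gives $m_+\ge d$, $\|\Delta\boldsymbol w\|^2\le5W$ and $\delta/m_+\ge-1$. The state does not change when $d=0$. Therefore

$$\frac{\|\Delta\boldsymbol w\|^2}W\le\frac\delta{m_+}+\min\Big\{6,\frac{\mu\sqrt z}{\|\boldsymbol x\|}\Big\}\mathbf 1\{\boldsymbol x\ne\boldsymbol 0\}.$$

The expectation of the last term tends to zero with $\mu$. Also $\delta/m_+\le\log(m_+/m)$ and $\mathrm E\log m_n\le\mathrm E\,m_n=o(n)$. By Cauchy–Schwarz, $\overline{\mathrm E}\,\|\Delta\boldsymbol w_k\|\to0$ as $\mu\to0$.

Let $\boldsymbol f_k$ be a fixed function of the $k$-th sample with $\|\boldsymbol f_k\|\le Cz_k$, and let $\boldsymbol\psi$ be Lipschitz. We claim that

$$\lim_{\mu\to0}\limsup_n\Big|\frac1n\sum_{k<n}\mathrm E\,(\boldsymbol f_k-\mathrm E\boldsymbol f_0)^T\boldsymbol\psi(\boldsymbol w_k)\Big|=0.\tag{11}$$

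By (7), truncating $\boldsymbol f_k$ at $z_k\le A$ changes the limit superior by $O(\tau(A)+\mathrm E[z;z>A])$, uniformly in $\mu$. So we may assume that $\boldsymbol f_k$ is bounded and centered.

Replace $\boldsymbol f_k$ by $L^{-1}\sum_{j<L}\boldsymbol f_{k+j}$. After shifting indices, this costs $O(L)\,\overline{\mathrm E}\|\Delta\boldsymbol w_k\|$, plus boundary terms that vanish as $n\to\infty$. The new average is at most a constant times $\bar S^{1/2}\,\|L^{-1}\sum_{j<L}\boldsymbol f_j\|_{L^2}$. This tends to zero as $L\to\infty$, by ergodicity, which proves (11).

With $e_a=\boldsymbol x^T\tilde{\boldsymbol w}=e-v$, we have

$$(2-\mu)e^2-2ev=2e_a^2+2ve_a-\mu e^2.$$

Apply (11) with $\boldsymbol f=v\boldsymbol x$ and $\boldsymbol\psi=\tilde{\boldsymbol w}$. Then (10) and part (a) give $\overline{\mathrm E}\,e_a^2\to0$.

Next apply (11) to the entries of $\boldsymbol x\boldsymbol x^T$ and $\tilde{\boldsymbol w}\tilde{\boldsymbol w}^T/\sqrt W$. It gives $\overline{\mathrm E}\,\tilde{\boldsymbol w}^TR\tilde{\boldsymbol w}/\sqrt W\to0$. Cauchy–Schwarz and the bound $\bar S$ finish the proof. ♢

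**Proof of Theorem 3:** Let $z\le A$, with $A\ge1$. All implied constants below are independent of $\mu$, which is taken small. Fix a positive $q_0\ne q_*$ and put

$$u=\mu\Big(\frac{\|\boldsymbol x\|^2}{q_0}-1\Big)\frac{e^2}W.$$

At $\boldsymbol w=\boldsymbol w_*$, the conditional mean of $u$ is $\mu\sigma_v^2(q_*/q_0-1)/\kappa$. Choose a small ball around $\boldsymbol w_*$ on which this mean keeps its sign and has modulus at least $c_4\mu$, with $c_4>0$. Call a step *near* if $\boldsymbol w$ lies in the ball, and *far* otherwise. Theorem 1 gives $\overline{\mathrm E}\|\tilde{\boldsymbol w}\|^2=O(\mu)$, hence $\overline{\mathrm E}\,W\mathbf 1_{\rm far}=O(\mu)$.

At a near step, for a sufficiently large constant $C$,

$$\hat m-m\le u+C\mu^2\ \text{ if }\mu m\ge q_0,\qquad\hat m-m\ge u-C\mu^2\ \text{ if }\mu m\le q_0.\tag{12}$$

To see this, test $u\pm C\mu^2$ in the last inequality of (4). Its right side becomes $\mu d^2/q_0\pm C\mu^2W$. Its left side is at most $\mu d^2/q_0+O(\mu^2)$ in the first case, and at least $\mu d^2/q_0-O(\mu^2)$ in the second. These constants do not depend on $C$ once $C\mu\le1$. If $m+u-C\mu^2\le0$, the second bound is trivial.

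For a Lipschitz function $\chi:\mathbb R\to[0,1]$, let $V(m)=\int_0^m\chi(\mu s)\,ds$. Then $V$ is nondecreasing, and

$$V(m+s)=V(m)+\chi(\mu m)s+O(\mu s^2).$$

*Upper bound.* Let $q_*<q_0<q_1$, with $\chi=0$ below $q_0$ and $\chi=1$ above $q_1$.

At a near step with $\mu m\ge q_0$, we have $\delta=O(\mu)$, and the second entry of (2) is inactive. The third can exceed $m+u$ only if $\|\boldsymbol x\|<\mu\sqrt A$, and then by at most $\mu A$. That event has probability $o(1)$.

At a near step with $\mu m<q_0$, Lemma 1(2) shows that $V$ can increase only if $\mu m\ge q_0/2$, and then by $O(\mu^3)$. So every near step satisfies

$$\mathrm E[V(m_+)-V(m)\mid\mathcal F_k]\le-\tfrac12c_4\mu\,\chi(\mu m)+O(\mu^3).$$

Put $K=q_0/\mu$. A far step that increases $V$ either has $m\ge K/2$, and so $\delta=O(\mu)W$, or is a jump. By Lemma 2, far steps contribute at most $O(\mu^{3/2})$ to the long-run mean increment. Since $V(m_k)\ge0$, we conclude that $\overline{\mathrm E}\,\chi(\mu m_k)=O(\sqrt\mu)$.

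*Lower bound.* Let $0<q_1<q_0<q_*$, with $\chi=1$ below $q_1$ and $\chi=0$ above $q_0$. Use (12) and the bound $\delta\ge-\mu A$. The conditional mean increment of $V$ is at least $\frac12c_4\mu\,\chi(\mu m)-O(\mu^3)$ at near steps, and at least $-\mu A$ at far steps. Since $V(m_k)\le q_0/\mu$, we obtain $\overline{\mathrm E}\,\chi(\mu m_k)=O(\mu)$.

In both cases $q_1$ can be taken arbitrarily close to $q_*$. ♢

## 3. FILTERS WHOSE ONLY STATE IS THE WEIGHT VECTOR

Section 1.1 showed that a scale-invariant recursion on the weights alone cannot always be unbiased. We now drop scale invariance and consider

$$\boldsymbol w_{k+1}=\Phi(\boldsymbol w_k,\boldsymbol x_k,y(k)),$$

defined for $\|\boldsymbol x\|<B$, where $0<B\le\infty$. Let $\mathcal P_B$ be the set of finitely supported laws of $(\boldsymbol x,y)$ with $\|\boldsymbol x\|<B$ and $R>0$.

Call $\Phi$ *exponentially stable* if, for each $P\in\mathcal P_B$, there are $C$ and $\lambda<1$ such that any two runs on the same iid data satisfy

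$$\mathrm E\|\boldsymbol w_n-\boldsymbol w_n'\|\le C\lambda^n\|\boldsymbol w_0-\boldsymbol w_0'\|\quad\text{for all }n.$$

Each $\Phi(\cdot,\boldsymbol x,y)$ is then Lipschitz. By contraction in the Wasserstein distance, there is a unique invariant law with finite mean. Call $\Phi$ *unbiased* if that mean is $\boldsymbol w_*$ for every $P\in\mathcal P_B$.

**Theorem 4.** *Let $M\ge2$. Let $\Phi$ be continuous and exponentially stable, with $\Phi(\boldsymbol w,\boldsymbol x,\boldsymbol x^T\boldsymbol w)=\boldsymbol w$. Then $\Phi$ is unbiased if and only if there is a Lipschitz homeomorphism $G$ of $\mathbb R^M$ such that*

$$G(\boldsymbol w_{k+1})=G(\boldsymbol w_k)+e(k)\boldsymbol x_k\tag{13}$$

*for all states and samples. This is impossible if $B=\infty$.*

LMS with step-size $\gamma$ has $G(\boldsymbol w)=\boldsymbol w/\gamma$. When $G$ is the gradient of a convex function, (13) is mirror descent [9].

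**Proof:** If (13) holds, steady-state expectations give $R\,\mathrm E\tilde{\boldsymbol w}=\boldsymbol 0$. We prove the converse in three steps.

*Step 1: perturbing a noise-free law.* Fix $\boldsymbol a\in\mathbb R^M$, and let $P\in\mathcal P_B$ be a law under which $y=\boldsymbol x^T\boldsymbol a$. Then $\boldsymbol a$ is a fixed point, and

$$G_P(\boldsymbol w)=R\sum_{k\ge0}\mathrm E_P[\boldsymbol w_k-\boldsymbol a\mid\boldsymbol w_0=\boldsymbol w]$$

is Lipschitz. It satisfies $G_P(\boldsymbol a)=\boldsymbol 0$ and

$$\mathrm E_P\,G_P(\Phi(\boldsymbol w,\boldsymbol x,y))-G_P(\boldsymbol w)=R(\boldsymbol a-\boldsymbol w).\tag{14}$$

Take any sample $(\boldsymbol x',y')$ with $\|\boldsymbol x'\|<B$. Let $P_\epsilon$ draw this sample with probability $\epsilon$, and draw from $P$ otherwise. Let $\pi_\epsilon$ be the invariant law for $P_\epsilon$, and $\boldsymbol a_\epsilon$ its mean.

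Choose $n$ with $C\lambda^n\le1/4$ for $P$. Under $P_\epsilon$,

$$\mathrm E\|\boldsymbol w_n-\boldsymbol a\|\le\tfrac14\|\boldsymbol w_0-\boldsymbol a\|+O(\epsilon)(1+\|\boldsymbol w_0-\boldsymbol a\|),$$

so $\int\|\boldsymbol w-\boldsymbol a\|\,d\pi_\epsilon=O(\epsilon)$. Invariance and (14) give

$$\epsilon\int\big[G_P(\Phi(\boldsymbol w,\boldsymbol x',y'))-G_P(\boldsymbol w)\big]d\pi_\epsilon=(1-\epsilon)R(\boldsymbol a_\epsilon-\boldsymbol a)=\epsilon(y'-\boldsymbol x'^T\boldsymbol a_\epsilon)\boldsymbol x'.$$

The last equality is the normal equation for $P_\epsilon$, which $\boldsymbol a_\epsilon$ satisfies by unbiasedness. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives

$$G_P(\Phi(\boldsymbol a,\boldsymbol x',y'))=(y'-\boldsymbol x'^T\boldsymbol a)\boldsymbol x'.\tag{15}$$

*Step 2: $G_P$ depends only on $\boldsymbol a$.* Put $B_0=\min\{B,1\}$. For $\boldsymbol\xi\in\mathbb R^M$, let

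$$\boldsymbol x=\frac{B_0\boldsymbol\xi}{1+\|\boldsymbol\xi\|},\qquad\sigma_{\boldsymbol a}(\boldsymbol\xi)=\Phi\Big(\boldsymbol a,\ \boldsymbol x,\ \boldsymbol x^T\boldsymbol a+\frac{1+\|\boldsymbol\xi\|}{B_0}\Big).$$

By (15), $G_P\circ\sigma_{\boldsymbol a}$ is the identity. So $\sigma_{\boldsymbol a}$ is continuous and injective, and its image is open by Brouwer's invariance of domain theorem. The image is also closed, being the fixed-point set of $\sigma_{\boldsymbol a}\circ G_P$. Hence $\sigma_{\boldsymbol a}$ is a homeomorphism of $\mathbb R^M$. Its inverse $G_{\boldsymbol a}\triangleq G_P$ does not depend on $P$.

*Step 3: the maps $G_{\boldsymbol a}$ differ by constants.* Apply (14) to $P$ and to its mixture with one further sample $(\boldsymbol x,\boldsymbol x^T\boldsymbol a)$, and subtract. This gives

$$G_{\boldsymbol a}(\Phi(\boldsymbol w,\boldsymbol x,\boldsymbol x^T\boldsymbol a))-G_{\boldsymbol a}(\boldsymbol w)=\boldsymbol\xi,\qquad\boldsymbol\xi=\boldsymbol x\boldsymbol x^T(\boldsymbol a-\boldsymbol w).$$

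By (15), applied at $\boldsymbol w$, the updated vector is $\sigma_{\boldsymbol w}(\boldsymbol\xi)$. Every $\boldsymbol\xi$ in the open set

$$O_{\boldsymbol a}=\{\boldsymbol\xi:\|\boldsymbol\xi\|^2<B_0^2\,\boldsymbol\xi^T(\boldsymbol a-\boldsymbol w)\}$$

arises in this way, from $\boldsymbol x=\boldsymbol\xi/\sqrt{\boldsymbol\xi^T(\boldsymbol a-\boldsymbol w)}$.

If $\boldsymbol w$ is not on the segment $[\boldsymbol a,\boldsymbol a']$, then $O_{\boldsymbol a}\cap O_{\boldsymbol a'}$ is nonempty. The function $D=G_{\boldsymbol a}-G_{\boldsymbol a'}$ therefore equals $D(\boldsymbol w)$ on the nonempty open set $\sigma_{\boldsymbol w}(O_{\boldsymbol a}\cap O_{\boldsymbol a'})$. Disjoint open sets in $\mathbb R^M$ are countable in number, so $D$ takes countably many values off the segment.

The complement of the segment is connected and dense, because $M\ge2$. Since $D$ is continuous, it is constant. With $G=G_{\boldsymbol 0}$, we get $G_{\boldsymbol a}=G-G(\boldsymbol a)$, and (15) becomes (13).

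Finally, let $B=\infty$, and let $\Lambda$ be the Lipschitz constant of $G$. Take $y=0$, with $\boldsymbol x$ uniform on $t$ times the coordinate vectors. By (13),

$$\mathrm E[\,\|\boldsymbol w_{k+1}\|\mid\boldsymbol w_k]\ge\Big(\frac{t^2}{\Lambda M}-1\Big)\|\boldsymbol w_k\|.$$

For $t^2\ge3\Lambda M$, this contradicts exponential stability. ♢

## 4. VERIFICATION

We give two examples that can be checked by hand.

First, the MSE bound of Theorem 1 is attained. Take $M=\rho=1$, $\mu\le1$, and iid data with $x_k=\pm1$ and $|y(k)|\le1/2$. Start from $w_0=0$ and $m_0=1/\mu$. Equality holds in (4) at $u=0$, and the other entries of (2) do not exceed $1/\mu$. So $m_k=1/\mu$ for all $k$, and

$$\tilde w_{k+1}=(1-\mu)\tilde w_k-\mu x_kv(k).$$

The steady-state MSE is exactly $2\sigma_v^2/(2-\mu)$.

Second, take (1) with $\epsilon=1/2$ and $t=10$. Then $w_*=1/101$ and $\sigma_v^2=50/101\approx0.495$. NLMS with $a=0$ has steady-state mean $1/2$, and MSE at least $12.625$ for every step-size. By Theorem 1, UNLMS with $\mu=0.1$ has mean $1/101$ and MSE below $0.522$. The small-step limit in Theorem 3 is $q_*=200/101$, far from the input power $R=50.5$.

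## 5. CONCLUSION

The bias found in [8] is not a necessary price of scale invariance. Normalizing the accumulated gradient gives exact unbiasedness and misadjustment at most $\mu/(2-\mu)$, for all finite-variance iid data with $R>0$. This takes one additional scalar. Under the hypotheses of Theorem 4, no recursion on the weights alone is both unbiased and stable at all input levels.

Our results concern steady states and long-run averages. We have not proved convergence rates or uniqueness of the steady state. For correlated data satisfying A1–A3, the orthogonality of error and regressor is exact in the long run, but the weight bias is shown to vanish only as $\mu\to0$. Finally, UNLMS regains its speed more slowly than NLMS after a large drop in input level. Example (1) shows that some such delay is unavoidable for any filter whose MSE stays within a fixed factor of the Wiener error.
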